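\documentclass[10pt,journal,letterpaper,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\SP}{\phantom{....}}
\DeclareMathOperator*{\argmind}{arg{\scriptstyle(d)}min}
\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Str}{\mathbb{S}}
\newcommand{\decline}{\textit{``discard''}}

\begin{document}

\title{M-best solutions for fuzzy constraints with a majority polymorphism:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
A minimax labeling problem asks for the $d$ best labelings when the objective is
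a maximum of functions given by tables. Schlesinger, Flach and Vodolazskiy
proved that there is a polynomial algorithm which either solves such a problem
or discards it, and which never discards a problem with a majority polymorphism.
The polymorphism may be non-uniform and is not given to the algorithm. This
article gives a short proof of their theorem by means of a different algorithm.
Every constraint receives private copies of its variables, and the copies are
glued together one variable at a time. If a majority polymorphism exists, one
application of it to the input tables shows that every stage of the gluing is
described by values on pairs of variables. These values obey a recurrence of
Floyd--Warshall type. The proof needs no preliminary reduction to second order,
no transformation of stars into simplices and no invariance of computed
functions. The running time stays within the original bound.
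\end{abstract}
\begin{IEEEkeywords}fuzzy constraint satisfaction, minimax labeling, majority
polymorphisms, dynamic programming.\end{IEEEkeywords}
}

\maketitle
\IEEEdisplaynotcompsoctitleabstractindextext

\section{\label{Introduction}Introduction.}
Constraint satisfaction is NP-complete in general, but it becomes tractable when
all constraints are invariant under a common majority operator \cite{FV,JCC}. In
the fuzzy, or minimax, version each constraint grades the combinations of labels
on an ordered scale, and a labeling is as good as its worst grade. A best
labeling can still be found efficiently if there is a majority polymorphism
\cite{VFS}.

Schlesinger, Flach and Vodolazskiy \cite{SFV} extended this to the $d$ best
labelings. Their theorem allows constraints of any order and a separate majority
operator for every variable. Their algorithm does not know the operators. It may
refuse an input that has no majority polymorphism, but it never returns a wrong
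answer.

The purpose of this article is a simpler proof of that theorem. The known proofs
tighten the constraints step by step and have to show that the polymorphism
survives each step. We start instead from a relaxation in which the constraints
share no variables, and restore the shared variables one by one. Every
intermediate problem consists of the original tables, so the polymorphism
applies to it as it stands.

Section~\ref{Definitions} states the result and Section~\ref{Relations} compares
the proof with earlier ones. Sections~\ref{Gluing} and~\ref{Best} contain the
whole proof.

\section{\label{Definitions}The problem and the main result.}
Let $T=\{1,\dots,n\}$ be a set of objects, $K$ a nonempty finite set of labels
and $W$ a totally ordered set. The elements of $K^S$ are the labelings of a
subset $S\subseteq T$. For $\bar x\in K^T$ we write $x_i$ for the label of
object $i$ and $x_S$ for the restriction to $S$. The next three definitions
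follow \cite{SFV}.

\begin{definition}
Let $f$ map a finite set $I$ into a totally ordered set and let $d$ be a
positive integer. We write $I^*=\argmind_{i\in I}f(i)$ if $I^*$ is a subset of
$I$ with $\min\{d,\abs{I}\}$ elements and $f(i)\leqslant f(j)$ whenever
$i\in I^*$ and $j\in I\setminus I^*$.
\end{definition}

\begin{definition}
A problem $\Phi$ consists of a structure $\Str\subseteq 2^T$ and of functions
$\varphi_S\colon K^S\to W$, $S\in\Str$, given by complete tables. Its objective
function is
\begin{equation*}
\varphi(\bar x)=\max_{S\in\Str}\varphi_S(x_S),\quad \bar x\in K^T.
\end{equation*}
A solution for a given $d$ is any set $\argmind_{\bar x\in K^T}\varphi(\bar x)$.
\end{definition}

The order of the problem is $r=\max_{S\in\Str}\abs{S}$, and
$l=\sum_{S\in\Str}\abs{K^S}$ is the total size of its tables. To exclude trivial
inputs we assume that $\Str$ contains a nonempty set.

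\begin{definition}
A majority polymorphism of $\Phi$ is a collection $P=(p_i\mid i\in T)$ of
operators $p_i\colon K^3\to K$ such that
\begin{equation}\label{Majority}
p_i(k',k,k)=p_i(k,k',k)=p_i(k,k,k')=k
\end{equation}
for all $i\in T$ and $k,k'\in K$, and
\begin{equation}\label{Invariance}
\varphi_S\bigl(P(x,y,z)\bigr)\leqslant
\max\bigl\{\varphi_S(x),\varphi_S(y),\varphi_S(z)\bigr\}
\end{equation}
for all $S\in\Str$ and $x,y,z\in K^S$. Here $P(x,y,z)\in K^S$ has the labels
$p_i(x_i,y_i,z_i)$, $i\in S$.
\end{definition}

The operators may differ from object to object, that is, $P$ may be non-uniform.

The main result, Theorem~\ref{Main}, is the following. There is an algorithm
which receives only $\Phi$ and $d$ and returns either a solution or the message
\decline. It returns a solution whenever $\Phi$ has a majority polymorphism. On
every input its complexity is
\begin{equation}\label{Bound}
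\mathcal{O}\bigl(r^2l+r^2\abs{\Str}\abs{K}^2+n^3\abs{K}^3+d\,n^2\abs{K}\bigr),
\end{equation}
where a comparison in $W$ or an access to a table counts as one operation. The
bound of \cite{SFV} has the same first three terms, and has
$d\,n^3\abs{K}+n\,d\log d$ in place of the last one.

\begin{example}{\bfseries Ordinary constraints.}
Let $W=\{0,1\}$, with $0$ marking the allowed combinations of labels. The
constraints have at least $d$ satisfying labelings exactly when a solution of
$\Phi$ consists of $d$ labelings of value $0$.
\qed\end{example}

\section{\label{Relations}Relations to earlier work.}
The closest work is \cite{SFV} itself. Its proof shows that invariance passes to
projections and to maxima, and that an invariant function is the maximum of its
pairwise projections. It uses this to reduce the problem to order two. It then
excludes variables by transforming stars into simplices, proves that this
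preserves the objective and yields its projection, and derives an explicit
formula for the transformation. Lemmas~\ref{Pairs} and~\ref{Tables} below
replace all of these steps. The last stage, which keeps $d$ partial labelings
and tests that each can be extended at no loss, is taken over from \cite{SFV}.
Its correctness is proved here again.

The classic route for ordinary constraints \cite{FV,JCC} enforces local
consistency until nothing changes, shows that the tightened relations remain
invariant, and deduces that partial solutions extend. A recent exposition is
\cite[Section~4.2]{Bodirsky}. Kong, Li and Sioutis \cite{KLS} show that one
directional pass suffices for ordinary binary constraints with a majority
polymorphism, again relying on invariance of the derived relations. To reach the
$d$ best labelings of a fuzzy problem from these results one still has to add a
search over thresholds and an enumeration scheme such as Lawler's \cite{Lawler}.

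Three ingredients of our proof are known. Combining three witnesses, each of
which misses one condition, is the argument of Baker and Pixley \cite{BP}; it is
also used in \cite{JCC,SFV}. Relaxing a problem by copying variables, and
restoring the equalities afterwards, is a standard device for graphical models
\cite{CCD,CD}. Recurrence~(\ref{Sweep}) is a minimax form of one sweep of
Montanari's path consistency algorithm \cite{Montanari}, which has the shape of
the Floyd--Warshall algorithm \cite{Floyd}. Montanari showed that one sweep is
enough under a distributivity assumption. The contribution here is to apply the
Baker--Pixley argument to the partially glued problems. Under a majority
polymorphism this identifies every entry computed during the sweep as an optimum
over the input tables, whatever their order.

Our algorithm differs from that of \cite{SFV}. We prove the same guarantees for
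it, and do not claim that the two algorithms discard the same problems among
those with no majority polymorphism. The only result used without proof is
selection in linear time \cite{BFPRT}, and it affects only the running time.

\section{\label{Gluing}Splitting a problem and gluing it back.}
\subsection{Split labelings.}
A pair $(i,k)\in T\times K$ is called a \emph{pin}. A set of at most two pins is
called \emph{small}. We identify a labeling $x\in K^S$ with its set of pins
$\{(i,x_i)\mid i\in S\}$, so that $x\subseteq\bar x$ means that $\bar x$ extends
$x$. We adjoin to $W$ a new greatest element $\infty$, which serves as the
minimum of the empty set.

\begin{definition}
A split labeling is a family $y=(y^S\mid S\in\Str)$ of labelings $y^S\in K^S$,
which need not agree on common objects. Its cost is
$\max_{S\in\Str}\varphi_S(y^S)$. It obeys the pin $(i,k)$ if $y^S_i=k$ for every
$S\in\Str$ that contains $i$. It is glued at the object $i$ if it obeys $(i,k)$
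for some $k\in K$.
\end{definition}

\begin{definition}
For $0\leqslant m\leqslant n$ and any set $A$ of pins, $V_m(A)$ is the least
cost of a split labeling that is glued at $1,\dots,m$ and obeys all pins of $A$.
\end{definition}

Three properties can be read off these definitions. Firstly, $V_m$ is monotone:
$V_m(B)\leqslant V_m(A)$ for $B\subseteq A$. Secondly, being glued at $m$ means
obeying one of the pins $(m,k)$, so
\begin{equation}\label{Glue}
V_m(A)=\min_{k\in K}V_{m-1}\bigl(A\cup\{(m,k)\}\bigr)
\end{equation}
for $m\geqslant1$. Thirdly, the split labelings glued at all objects are the
families of restrictions of labelings $\bar x\in K^T$. Hence
\begin{equation}\label{End}
V_n(x)=\min\bigl\{\varphi(\bar x)\bigm|\bar x\in K^T,\ x\subseteq\bar x\bigr\}
\end{equation}
for every labeling $x$ of a subset of $T$.

The next lemma is the only place where the polymorphism is applied in the proof.

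\begin{lemma}\label{Pairs}
If $\Phi$ has a majority polymorphism, then for every $m$ and every set $A$ of
pins
\begin{equation*}
V_m(A)=\max\bigl\{V_m(B)\bigm|B\subseteq A,\ B\text{ small}\bigr\}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Denote the right-hand side by $w$. Monotonicity gives $V_m(A)\geqslant w$. We
prove $V_m(A)\leqslant w$ by induction on $\abs{A}$. This is trivial if $A$ is
small or $w=\infty$. Otherwise choose distinct pins $a_1,a_2,a_3\in A$. By
induction there are split labelings $y_1,y_2,y_3$ of cost at most $w$, glued at
$1,\dots,m$, such that $y_s$ obeys all pins of $A\setminus\{a_s\}$. Define a
split labeling $z$ by
\begin{equation*}
z^S=P\bigl(y_1^S,y_2^S,y_3^S\bigr),\quad S\in\Str.
\end{equation*}
Its cost is at most $w$ by (\ref{Invariance}). For $i\leqslant m$ each $y_s$
obeys some pin $(i,k_s)$, so $z$ obeys $\bigl(i,p_i(k_1,k_2,k_3)\bigr)$ and is
glued at $i$. Each pin of $A$ is obeyed by at least two of $y_1,y_2,y_3$, and
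hence by $z$, because of (\ref{Majority}). Thus $V_m(A)\leqslant w$.
\end{IEEEproof}

\subsection{The recurrence on small sets.}
In view of Lemma~\ref{Pairs} we run (\ref{Glue}) while storing values for small
sets only. A table $\psi$ indexed by the small sets is extended to all sets of
pins by
\begin{equation}\label{Hat}
\widehat\psi(A)=\max\bigl\{\psi(B)\bigm|B\subseteq A,\ B\text{ small}\bigr\}.
\end{equation}
For small $B$ put $\psi_0(B)=V_0(B)$ and, for $m=1,\dots,n$,
\begin{equation}\label{Sweep}
\psi_m(B)=\min_{k\in K}\widehat\psi_{m-1}\bigl(B\cup\{(m,k)\}\bigr).
\end{equation}

\begin{lemma}\label{Tables}
For every problem $\Phi$ and every $m$ we have $\widehat\psi_m\leqslant V_m$. If
$\Phi$ has a majority polymorphism, then $\widehat\psi_m=V_m$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\psi_m\leqslant V_m$ on small sets, as is the case for $m=0$. Then
$\widehat\psi_m\leqslant V_m$ on all sets by monotonicity of $V_m$. If $m<n$,
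comparing (\ref{Sweep}) with (\ref{Glue}) gives $\psi_{m+1}\leqslant V_{m+1}$ on
small sets. The first statement follows by induction. The second follows by the
same induction with equalities, using Lemma~\ref{Pairs} in place of
monotonicity.
\end{IEEEproof}

\section{\label{Best}Finding the $d$ best labelings.}
\subsection{The algorithm and its complexity.}
The algorithm ranks partial labelings by the function $h=\widehat\psi_n$, whose
values are obtained from the table $\psi_n$ when they are needed.

\begin{algorithm}{\bf Solving a problem of any order.}\label{Solve}\\
{\bf Input:} a problem $\Phi$ and a positive integer $d$.\\
{\bf Output:} a set of labelings or \decline.\\
0. Compute $\psi_0(B)=V_0(B)$ for all small $B$;\\
1. compute $\psi_1,\dots,\psi_n$ by (\ref{Sweep}) and let $h=\widehat\psi_n$;\\
2. if $h(x)<\varphi_S(x)$ for some $S\in\Str$, $x\in K^S$,\\
\SP\SP then return \decline;\\
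3. let $X_0=\{\emptyset\}$; for $t=1,\dots,n$\\
\SP 3.1. if some $x\in X_{t-1}$ satisfies\\
\SP\SP\SP $h(x)<\min_{k\in K}h\bigl(x\cup\{(t,k)\}\bigr)$,\\
\SP\SP\SP then return \decline;\\
\SP 3.2. let $E_t=\bigl\{x\cup\{(t,k)\}\bigm|x\in X_{t-1},\ k\in K\bigr\}$;\\
\SP 3.3. let $X_t=\argmind_{x\in E_t}h(x)$;\\
4. return $X_n$.\qed
\end{algorithm}

Step~0 takes one scan of the input. For $S\in\Str$ and small
$C\subseteq S\times K$ let
\begin{equation*}
\mu_S(C)=\min\bigl\{\varphi_S(x)\bigm|x\in K^S,\ C\subseteq x\bigr\}.
\end{equation*}
There are $\mathcal{O}(r^2\abs{\Str}\abs{K}^2)$ such minima, and each input
entry takes part in $\mathcal{O}(r^2)$ of them. When no gluing is required, the
components $y^S$ are chosen independently, so
\begin{equation*}
V_0(B)=\max_{S\in\Str}\mu_S\bigl(B\cap(S\times K)\bigr).
\end{equation*}
To avoid running through $\Str$ for each $B$, collect in an entry $u(C)$ the
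maximum of $\mu_S(C)$ over all $S$ with $C\subseteq S\times K$ (a symbol
$-\infty$ if there is none). Each $\mu_S$ is monotone, so
$V_0(B)=\widehat u(B)$. Step~0 therefore costs
$\mathcal{O}(r^2l+r^2\abs{\Str}\abs{K}^2+n^2\abs{K}^2)$.

Step~1 fills $n$ tables of $\mathcal{O}(n^2\abs{K}^2)$ entries. The argument of
$\widehat\psi_{m-1}$ in (\ref{Sweep}) has at most three pins, so an entry costs
$\mathcal{O}(\abs{K})$ and the step costs $\mathcal{O}(n^3\abs{K}^3)$. Step~2
costs $\mathcal{O}(r^2l)$.

In step~3 we store $h(x)$ together with $x$. By (\ref{Hat}), the value
$h(x\cup\{(t,k)\})$ is the maximum of $h(x)$ and $t$ entries of $\psi_n$. We
have $\abs{E_t}\leqslant d\abs{K}$, and $d$ smallest of $N$ values can be
selected in $\mathcal{O}(N)$ operations \cite{BFPRT}. So step~3 costs
$\mathcal{O}(d\,n^2\abs{K})$. The sum of these estimates is (\ref{Bound}).

\subsection{Correctness.}
\begin{theorem}\label{Main}
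Let $\Phi$ be a problem of any order, given by complete tables, and let $d$ be a
positive integer. Algorithm~\ref{Solve} stops within the bound (\ref{Bound}) and
has the following properties.
\begin{enumerate}
\item Unless it returns \decline, its output satisfies
\begin{equation*}
X_n=\argmind_{\bar x\in K^T}\varphi(\bar x).
\end{equation*}
\item If $\Phi$ has a majority polymorphism, uniform or not, it does not return
\decline.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The bound was obtained above. For the first statement suppose that all tests are
passed. The function $h$ is monotone by (\ref{Hat}). For $\bar x\in K^T$, the
test of step~2, monotonicity, Lemma~\ref{Tables} and (\ref{End}) give in turn
\begin{equation*}
\varphi(\bar x)\leqslant\max_{S\in\Str}h(x_S)\leqslant h(\bar x)
\leqslant V_n(\bar x)=\varphi(\bar x).
\end{equation*}
So $h=\varphi$ on $K^T$. It remains to show by induction on $t$ that
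\begin{equation*}
X_t=\argmind_{x\in L_t}h(x),\quad\text{where } L_t=K^{\{1,\dots,t\}}.
\end{equation*}
This is clear for $t=0$. It is also clear if $X_{t-1}=L_{t-1}$, since then
$E_t=L_t$. Otherwise $\abs{X_{t-1}}=d$. Let $w$ be the largest value of $h$ on
$X_{t-1}$. By the test of step~3.1 each of the $d$ members of $X_{t-1}$ has an
extension in $E_t$ of value at most $w$. Hence $\abs{X_t}=d$ and $h\leqslant w$
on $X_t$. A labeling in $L_t\setminus E_t$ extends a labeling in
$L_{t-1}\setminus X_{t-1}$, so its value is at least $w$ by induction and
monotonicity. A labeling in $E_t\setminus X_t$ is no better than any member of
$X_t$ by step~3.3. This completes the induction.

For the second statement, Lemma~\ref{Tables} gives $h=V_n$. By (\ref{End}),
every partial labeling $x$ then has an extension $\bar x\in K^T$ with
$\varphi(\bar x)=h(x)$. In step~2 this yields
$h(x)=\varphi(\bar x)\geqslant\varphi_S(x)$. In step~3.1 let $k$ be the label of
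$t$ in $\bar x$; then $h(x\cup\{(t,k)\})\leqslant\varphi(\bar x)=h(x)$. So
neither test discards the problem.
\end{IEEEproof}

The reduction to order two \cite[Theorem~1]{SFV} was not needed, but it comes
out as a by-product. Let $n\geqslant2$ and let $P$ be a majority polymorphism of
$\Phi$. For $i\ne j$ put $f_{ij}(k,k')=\psi_n(\{(i,k),(j,k')\})$. By
Lemma~\ref{Tables} and its proof, this is the minimum of $\varphi$ subject to
$x_i=k$ and $x_j=k'$, and Lemma~\ref{Pairs} gives
$\varphi(\bar x)=\max_{i\ne j}f_{ij}(x_i,x_j)$. Applying $P$ to three labelings
that attain such minima shows that each $f_{ij}$ satisfies (\ref{Invariance}).

\section{\label{Conclusion}Conclusion.}
The theorem of Schlesinger, Flach and Vodolazskiy rests on two facts about split
labelings. Gluing one more object is a minimization over one label, and this
holds for every problem. The cost of obeying a set of pins is determined by its
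subsets of at most two pins, and this holds when there is a majority
polymorphism. In that case one sweep over the objects provides the best
attainable value of every partial labeling, and the $d$ best labelings are built
object by object. For an arbitrary problem the sweep still provides lower
bounds, and the two tests ensure that any set returned is a solution.

\end{document}
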